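\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Near}{\mathrm{Near}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{Small Policies are Shallow:\\ Balancing Linear Decision Trees in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision tree policy is considered interpretable when it has few leaves, or when it is shallow. Mansour, Moshkovitz and Rudin built shallow optimal trees for mazes and asked what is possible in other settings. We prove a general conversion from few leaves to small depth. Every tree with linear tests, $N$ leaves and depth $h$, on $d$ features of $B$ bits each, is equivalent to such a tree of depth $O(\log N+d\log(dhB))$. Point location algorithms give depth about $d\log N$; here the dimension enters additively. The bound is optimal in a wide range of parameters, and $\log N$ can be replaced by the entropy of the leaf if depth is measured on average. It follows that a ReLU policy equals a tree whose depth is logarithmic in its number of activation patterns, up to a term nearly linear in $d$. It also follows that, under deterministic affine dynamics, every polyhedral policy with action set $\cA$ can be run with $O(\log|\cA|)$ tests per step, amortized, after a start-up cost.
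\end{abstract}

\section{Introduction}

Which policies can be written as shallow decision trees? Mansour, Moshkovitz and Rudin \cite{mmr} studied this question for mazes, allowing a linear test at each node. They proved two things. In constant dimension, some optimal policy has depth logarithmic in the number of obstacles. Moreover, the agent pays this cost only once, and later actions take constant time each. Their proofs rest on the grid formed by axis-aligned obstacles, and they asked whether anything similar holds beyond mazes.

In other settings it is often easy to write the policy as \emph{some} tree. A ReLU network becomes a tree if its neurons are examined one at a time, and so does a planner that only adds and compares linear functions of the state. Such a tree is as deep as the computation is long, even when few of its branches are ever taken. We would like to rebalance it, so that its depth reflects the number of its leaves.

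For Boolean formulas this is classical \cite{spira}. The same idea applied to a tree would pick a central node and ask whether the state reaches it. But that question is a conjunction of many tests, and in dimension $d$ it can cost $d$ tests or more. Repeating it multiplies $\log N$ by the dimension, as does the use of a point location algorithm. We prove that this product can be replaced by a sum.

\begin{theorem}[main theorem, informal]\label{thm:informal}
Every linear decision tree with $N$ leaves and depth $h$, on $d$ features of $B$ bits each, is equivalent to a linear decision tree of depth
\[O\big(\log N+d\log(dhB)\big).\]
\end{theorem}

The new tree is deterministic and agrees with the old one on every state. The coefficients of the old tree can be arbitrary reals, and the hidden constant is absolute. For example, if $N=2^d$ and $h,B$ are polynomial in $d$, the depth is $O(d\log d)$, where point location gives $\tilde O(d^2)$.

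To prove the theorem, we cut the leaves into cells and attach to every state a sequence of norms that follows its path down the tree. A search over the cells, guided by these norms, asks logarithmically many questions of the form ``is the state roughly inside this ball?'' We answer each question with a constant number of tests. Some answers will be wrong, but we choose the tests so that no state receives many wrong answers, and we make the search tolerate a few. A single exact check at the end certifies the leaf.

\subsection*{Summary of Contribution}
\begin{itemize}
\item \textbf{Main conceptual result:} For linear decision trees, the best depth is the logarithm of the number of leaves, up to a constant factor and an additive $O(d\log(dhB))$.
\item \textbf{Quantitatively:} The bound holds state by state, with $\log N$ replaced by $\log(1/p)$ for a leaf of probability $p$. For real states, $B$ is replaced by the logarithm of the inverse margin (Theorem~\ref{thm:main}). Both terms of Theorem~\ref{thm:informal} are necessary (Theorem~\ref{thm:lower}).
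\item \textbf{Neural policies:} A ReLU policy with $n$ neurons and $N$ activation patterns equals a tree of depth $O(\log N+d\log(dn|\cA|B))$, whatever its number of layers (Corollary~\ref{cor:relu}).
\item \textbf{Running the agent:} Under deterministic affine dynamics, the first $t$ actions of any policy defined by $m$ hyperplanes cost $O(t\log|\cA|+d\log(dmB))$ tests in total, although one action alone can cost $\Omega(d\log m)$ (Theorem~\ref{thm:agent}).
\end{itemize}

\subsection*{Related Work}

\paragraph{Trees from policies.}
Imitation methods such as \cite{viper} approximate a policy by a tree. Exact conversions of ReLU networks \cite{leejaakkola,chang} branch on one neuron at a time. Shallow trees for linear optimization over a fixed feasible set are studied in \cite{cohenaddad,guyard}. Our theorem takes any tree as input and uses nothing about the problem that it solves.

\paragraph{Point location.}
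The closest earlier results locate a point among $n$ hyperplanes \cite{madh,meiser}. Kane, Lovett and Moran \cite{klm} use $O(d\log(dw)\log n)$ tests when the coefficients are integers of size at most $w$. For real coefficients, Hopkins, Kane, Lovett and Mahajan \cite{hklm} give a randomized zero-error tree of expected depth $O(d\log^2 d\,\log n)+d^{1+o(1)}$. Applied to the $N-1$ hyperplanes of a tree, these give the best general rebalancing that we are aware of. They need no bound on the precision of the state. That route cannot avoid the factor $d$, since the arrangement may have $(N/d)^{\Omega(d)}$ cells.

\paragraph{Size, depth and entropy.}
Yao and Rivest \cite{yaorivest} bound the depth needed for membership in a polyhedron from below by counting its faces. Theorem~\ref{thm:lower} is a finite-precision version of this obstruction. In the plane, tradeoffs between size and depth of space partitions are studied in \cite{arya}, and point location with entropy bounds in \cite{collette}.

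\paragraph{Origin of the tools.}
Our norms are relatives of Dikin ellipsoids \cite{nn} and of the hierarchies of Macbeath regions used for approximate polytope membership \cite{afm}. Cutting a polytope into cells on a logarithmic scale, and the reflection argument in our lower bound, go back to \cite{hayeslarman,chkm}; see \cite{vw} for a related count by barycentric simplices. Random linear combinations are used to estimate norms in \cite{hklm}. Multiplicative weights are the standard tool for searching with wrong answers \cite{lw,eks}. What we add is a hierarchy of norms for an arbitrary tree, a search that makes constant progress per question in any dimension, and a deterministic way to answer its questions at constant cost.

\section{Setup and Problem Formulation}

Logarithms are in base $2$, hidden constants are absolute, and $d,h,B\ge2$. We write $|v|$ for the Euclidean norm.

\subsection{Linear Decision Trees}
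A \emph{test} asks whether $g(x)\le0$, for an affine function $g$ of the state $x\in\R^d$. A \emph{linear decision tree} $\cT$ is a finite binary tree with a test at each inner node and a label, such as an action, at each leaf. Constant tests can be removed, so we assume $|\nabla g|=1$ at every node of the given tree.

Let $\ell(x)$ be the leaf reached by $x$. The \emph{margin} $\gamma(x)$ is the minimum of $1$ and of the values $|g(x)|$ over the tests on the path of $x$. Let $P_\ell$ be the closure of the set of states in $[0,1]^d$ that reach $\ell$. If one of these states has positive margin, then $P_\ell$ is a $d$-dimensional polytope, and we denote its number of facets by $f_\ell$. If $\cT$ has depth $h$, then $d+1\le f_\ell\le h+2d$.

The \emph{$B$-bit states} are the points of $\{0,\dots,2^B-1\}^d$.

\subsection{Problem Formulation and Main Theorem}
Given $\cT$, we want a tree that outputs $\ell(x)$, and hence its label, after few tests.

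\begin{theorem}[main theorem, formal]\label{thm:main}
Let $\cT$ be a linear decision tree, and give its leaves weights $p_\ell\ge0$ with $\sum_\ell p_\ell\le1$. There is a linear decision tree that outputs $\ell(x)$ for every $x\in[0,1]^d$ after $O(c(x))$ tests, where
\[c(x)=\log\frac1{p_{\ell(x)}}+d\log f_{\ell(x)}+d\log\log\frac4{\gamma(x)},\]
and $c(x)=\infty$ if $p_{\ell(x)}=0$ or $\gamma(x)=0$.
\end{theorem}

\begin{corollary}\label{cor:grid}
If $\cT$ has depth $h$, there is a linear decision tree that outputs $\ell(x)$ for every $B$-bit state $x$ after $O(\log(1/p_{\ell(x)})+d\log(dhB))$ tests.
\end{corollary}

Taking $p_\ell=1/N$ gives Theorem~\ref{thm:informal}. Only leaves that some $B$-bit state reaches need to be counted. For any distribution on $B$-bit states, taking $p_\ell=\Pr[\ell(x)=\ell]$ gives expected depth $O(H+d\log(dhB))$, where $H$ is the entropy of $\ell(x)$. Every binary tree that outputs $\ell(x)$ has expected depth at least $H$.

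\begin{theorem}[optimality]\label{thm:lower}
There is a constant $C$ such that, whenever $(dB)^C\le h\le2^{B/2-1}$ and $h<N\le\min\{2^h,2^{dB}\}$, some tree with at most $N$ leaves and depth at most $h$ has the following property. Every linear decision tree with the same output on all $B$-bit states has depth $\Omega(\log N+d\log(dhB))$.
\end{theorem}

The proof of Theorem~\ref{thm:lower} is in Appendix~\ref{app:lower}.

\subsection{Standard Facts}
\begin{itemize}
\item[(F1)] Any $n$ tests on $\R^d$ have at most $(n+1)^d$ outcome patterns. Indeed, pick a point for each pattern and shift the hyperplanes slightly off these points, keeping the outcomes. The points then lie in distinct open cells, of which there are at most $\sum_{i\le d}\binom ni$.
\item[(F2)] For every norm on $\R^d$ there is a linear map $M$ with $\|Mv\|_\infty\le\|v\|\le d\|Mv\|_\infty$ for all $v$. Take coordinates in an Auerbach basis.
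\item[(F3)] If $\xi$ is uniform in $\{\pm1\}^d$, then $|\langle\xi,v\rangle|\ge\|v\|_\infty$ with probability at least $1/2$. To see this, condition on all signs except the one at a largest coordinate of $v$.
\item[(F4)] A $d$-dimensional polytope with $f$ facets is the union of at most $f^d$ simplices of dimension $d$, namely those of its barycentric subdivision.
\end{itemize}

\section{Gentle Start: The Case of Separated Balls}

Suppose that the state is known to lie in one of $n$ balls of radius $r$, in some norm, and that the centers are more than $2d^2r$ apart. Then $O(\log n)$ tests find the ball, with no dependence on the dimension. This follows by repeatedly applying the next claim with uniform weights on the remaining balls.

\begin{claim}\label{clm:split}
Fix a norm, and finitely many points $y_i$ with weights $w_i\ge0$ of total at most $1$. Suppose that the ordered pairs with $\|y_i-y_j\|>2d^2r$ satisfy $\sum w_iw_j\ge1/8$. Then there is a test such that, for each of its two answers, the closed balls of radius $r$ around the $y_i$ on which that answer never occurs have weight at least $1/64$.
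\end{claim}

\begin{proof}
Take $M$ from (F2) and let $a(v)=\langle\xi,Mv\rangle$, so that $|a(v)|\le d\|v\|$. Then $a$ maps the $i$-th ball into $I_i=[a(y_i)-dr,\,a(y_i)+dr]$. By (F2) and (F3), a pair with $\|y_i-y_j\|>2d^2r$ has disjoint intervals with probability at least $1/2$. Fix $\xi$ for which the ordered pairs of disjoint intervals have weight at least $1/16$.

Let $\theta$ be the least number such that the intervals inside $(-\infty,\theta]$ have weight at least $1/64$. Those inside $(-\infty,\theta)$ have weight less than $1/64$. If the same were true of those inside $(\theta,\infty)$, the intervals missing $\theta$ would have weight less than $1/32$. Every disjoint pair includes such an interval, so these pairs would have weight less than $1/16$, a contradiction. The test is $a(x)\le\theta$.
\end{proof}

A general tree differs in two ways. Its regions are long and thin in many different directions, so no single norm makes them look like balls. Also, the weight may sit in a tight cluster, and then we must find out whether the state is in the cluster before looking inside. The next section deals with both.

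\section{Algorithm for Building a Shallow Tree}

We use the following parameters, all between $d^{-O(1)}$ and $d^{O(1)}$:
\[\kappa=2d^2,\qquad \rho=\frac1{28d},\qquad \rho_1=\frac{\rho}{2\kappa},\qquad \rho_2=\frac{\rho_1}{8\kappa},\qquad \eps=\frac{\rho_2}{4\kappa}.\]

\subsection{Ball Questions}
A \emph{ball question} consists of a norm, a center $z$ and a radius $r>0$. For a state $x$, the answer ``no'' is \emph{valid} if $\|x-z\|>r$, and the answer ``yes'' is valid if $\|x-z\|\le\kappa r$. Both may be valid. A \emph{question} is a ball question or a test; for a test only the true answer is valid. A \emph{strategy with $T$ rounds} is a complete binary tree of depth $T$ with a question at each inner node.

\begin{lemma}\label{lem:simulate}
There is a constant $C_0$ such that the following holds for $T\ge C_0d\log d$. For every strategy with $T$ rounds, there is a linear decision tree of depth $O(T)$ that, on every $x\in\R^d$, outputs a root-to-leaf path of the strategy in which at most $T/1000$ answers are invalid for $x$.
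\end{lemma}

The proof is in Appendix~\ref{app:analysis}. A few random projections answer a ball question with small error probability, and their success is guaranteed by a condition on the rough direction of $x-z$ alone. Each direction takes about $d\log d$ bits to describe. However, all directions along a path come from the same $x$, so together they take only $O(d\log(dT))$ bits. This lets us fix the projections once for all states.

\subsection{Local Norms and Cells}
Let $h$ be the depth of $\cT$. Fix a budget $K$ and let $X=\{x\in[0,1]^d:c(x)\le K\}$. Assume that $X$ is not empty, so that $K\ge d\log d$. All states in $X$ have margin at least
\[\gamma=4\cdot2^{-2^{K/d}}\le1.\]
Let $R=\sqrt d/\eps$, choose a positive integer $J$ with $\gamma2^J\ge R$, and put $L=hJ$. For $x\in X$, let $g_1,g_2,\dots$ be the tests on its path. For each \emph{level} $k=0,\dots,L$ define the norm
\[\|v\|_{x,k}=\max\left\{\frac{|v|}R,\ \max_j\frac{|\langle\nabla g_j,v\rangle|}{|g_j(x)|+\eta_j(k)}\right\},\qquad \eta_j(k)=\gamma\,2^{\max\{0,\,jJ-k\}}.\]
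As the level grows, the tests come into view one at a time, and each does so gradually. The number of levels will not affect the depth of the new tree.

\begin{lemma}\label{lem:norms}
For $x,y\in X$ and $v\in\R^d$:
\begin{itemize}
\item[(a)] $\|y-x\|_{x,0}\le\eps$, and $\|v\|_{x,k}\le\|v\|_{x,k+1}\le2\|v\|_{x,k}$ for $k<L$.
\item[(b)] If $\|y-x\|_{x,k}\le1/4$, then $\frac12\|v\|_{x,k}\le\|v\|_{y,k}\le2\|v\|_{x,k}$.
\item[(c)] If $\|v\|_{x,L}\le1/4$, then $\ell(x+v)=\ell(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
When $k\le(j-1)J$ we have $\eta_j(k)\ge R$, so the $j$-th term is at most $|v|/R$ and can be dropped. In particular $\|v\|_{x,0}=|v|/R$. From one level to the next, each $\eta_j$ is unchanged or halved. This gives (a).

When $k\ge jJ$ we have $\eta_j(k)=\gamma\le|g_j(x)|$. In that case $\|v\|_{x,k}\le1/4$ implies $|g_j(x+v)-g_j(x)|\le|g_j(x)|/2$, so $g_j$ has the same sign at $x$ and $x+v$. This gives (c).

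For (b), let $(j-1)J\le k<jJ$. By the last paragraph, $x$ and $y$ answer the first $j-1$ tests alike. So they reach the same leaf, or their first $j$ tests coincide. Later terms can be dropped from both norms. For each common test, the denominator at $y$ is between $3/4$ and $5/4$ times the denominator at $x$.
\end{proof}

Next we cut the leaves into pieces that are small in the finest norm.

\begin{lemma}\label{lem:cells}
Let $P\subseteq[0,1]^d$ be a $d$-dimensional polytope with $f$ facets, and let $0<\delta,\gamma\le1$. Then $P$ can be partitioned into at most $f^d\big(O(\delta^{-1}\log(d/\gamma))\big)^{d+1}$ parts such that
\[|g(x)-g(y)|\le\delta\,(|g(y)|+\gamma)\]
for all $x,y$ in the same part and every affine $g$ with $|\nabla g|=1$ that does not change sign on $P$.
\end{lemma}

\begin{proof}
Assign each point to one simplex from (F4) that contains it. In a simplex with vertices $u_0,\dots,u_d$, let $\lambda_i(x)$ be the barycentric coordinates. Put $\nu=\gamma/((d+1)\sqrt d)$, and group the points by the $d+1$ integers $\lfloor\log_{1+\delta}(\lambda_i(x)+\nu)\rfloor$. Each integer takes $O(\delta^{-1}\log(d/\gamma))$ values. Within a group, $|\lambda_i(x)-\lambda_i(y)|\le\delta(\lambda_i(y)+\nu)$.

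Assume $g\ge0$ on $P$, and let $b_i=g(u_i)-\min_jg(u_j)$. Then $0\le b_i\le\min\{g(u_i),\sqrt d\}$. Since barycentric coordinates sum to $1$,
\[|g(x)-g(y)|=\Big|\sum_i(\lambda_i(x)-\lambda_i(y))\,b_i\Big|\le\delta\sum_i(\lambda_i(y)+\nu)\,b_i\le\delta\,(g(y)+\gamma).\qedhere\]
\end{proof}

For each leaf $\ell$ reached by $X$, apply Lemma~\ref{lem:cells} to $P_\ell$ with $\delta=\eps$, and restrict the parts to the states of $X$ that reach $\ell$. The nonempty sets obtained are the \emph{cells}. They partition $X$. Choose a \emph{center} $y_\tau$ in each cell $\tau$. By Lemma~\ref{lem:cells}, the choice of $R$, and Lemma~\ref{lem:norms}(a),
\begin{equation}\label{eq:small}
\|x-y_\tau\|_{y_\tau,k}\le\eps\qquad\text{for all $x\in\tau$ and all levels $k$.}
\end{equation}
The set $X$ reaches at most $2^K$ leaves, and each has $f_\ell^d\le2^K$. Also $\log(d/\gamma)\le\log d+2^{K/d}$ and $K\ge d\log d$. So the number of cells is
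\begin{equation}\label{eq:count}
n\le 2^{2K}\big(d^{O(1)}2^{K/d}\big)^{d+1}=2^{O(K)}.
\end{equation}

\subsection{The Existence of a Good Question}
An answer \emph{refutes} a cell if it is invalid for every state in the cell. A \emph{report} of a center $z$ is the answer ``yes'' to the ball question with norm $\|\cdot\|_{z,L}$, center $z$ and radius $\rho/\kappa$. Thus a report is valid for $x$ exactly when $\|x-z\|_{z,L}\le\rho$.

\begin{lemma}\label{lem:question}
For any probability weights on the cells, there is a question such that each of its two answers is a report or refutes cells of total weight at least $1/64$.
\end{lemma}

The proof, in Appendix~\ref{app:analysis}, looks at the finest level at which half of the weight still lies in one small ball. If this weight is spread out in the ball, Claim~\ref{clm:split} applies. If it contains a much tighter cluster, we ask about the cluster.

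\subsection{The Algorithm}
Algorithm~\ref{alg:stage} handles one budget $K$. The questions in its loop depend only on earlier answers, so the loop is a strategy with $T$ rounds. We obtain the answers by applying Lemma~\ref{lem:simulate} to this strategy.

\begin{algorithm}[ht]
\caption{Stage with budget $K$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE Give each of the $n$ cells weight $1$, and set $T=\lceil1000\log n+C_0d\log d\rceil$
\FOR{$T$ rounds}
\STATE Ask the question of Lemma~\ref{lem:question} for the normalized weights
\STATE If the answer is a report, append its center to a list; otherwise halve the weight of each refuted cell
\ENDFOR
\STATE Choose $z^*$ in the list with $\|z-z^*\|_{z^*,L}\le5\rho$ for more than half of the entries $z$; if there is none, \textbf{fail}
\STATE Take $M$ from (F2) for $\|\cdot\|_{z^*,L}$, and check with $2d$ tests whether $\|M(x-z^*)\|_\infty\le1/(4d)$
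\STATE If so, \textbf{return} $\ell(z^*)$; otherwise \textbf{fail}
\end{algorithmic}
\end{algorithm}

The new tree runs the stages $K=1,2,4,\dots$ with $K\le h$, skipping those for which $X$ is empty, until one returns a leaf. If none does, it runs $\cT$.

\paragraph{Analysis.}
A stage makes $O(K)$ tests, and its last check ensures that it never returns a wrong leaf. If $x\in X$, the cell of $x$ loses weight only on invalid answers, while the total weight drops in every round without a report. So most rounds give reports, most reports are valid, and the check succeeds. The details are in Appendix~\ref{app:analysis}.

\section{Consequences for Policies}

Let $\cA$ be a finite set of at least two actions.

\subsection{Neural Policies}
A \emph{ReLU policy} is a feedforward ReLU network with one output per action; it chooses the first action of largest output. The \emph{activation pattern} of a state is the set of neurons that receive a positive input.

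\begin{corollary}\label{cor:relu}
Suppose that a ReLU policy with $n$ neurons has $N$ activation patterns on the $B$-bit states. Then on these states it equals a linear decision tree of depth $O(\log N+d\log(dn|\cA|B))$.
\end{corollary}

\begin{proof}
Test the neurons in topological order. Given the earlier answers, the input of the next neuron is affine in the state, and at the end so are the outputs. Then compare all pairs of outputs. This tree has depth at most $n+|\cA|^2$, and by (F1) the $B$-bit states reach at most $N|\cA|^{2d}$ of its leaves. Apply Corollary~\ref{cor:grid}.
\end{proof}

When $N\le n^{O(d)}$, the depth is $O(d\log(dn|\cA|B))$ for any number of layers. This is the behavior that Hanin and Rolnick \cite{haninrolnick} prove, in expectation and per unit volume, for random networks with bounded gradient moments and bias densities, and that they observe in trained networks.

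\subsection{Running the Agent}
Suppose that each action $a$ changes the state by a known affine map $F_a$. A policy $\pi$ generates the episode $a_i=\pi(s_i)$, $s_{i+1}=F_{a_i}(s_i)$. Call $\pi$ \emph{$m$-polyhedral} if $\pi(s)$ is a function of the outcomes of $m\ge2$ fixed tests on $s$. Trees, forests and ReLU policies all have this form for some $m$. Piecewise affine transitions, such as those of a maze, are covered by treating the pair (action, affine piece) as the action and including the boundaries of the pieces among the tests.

\begin{theorem}\label{thm:agent}
Let $\pi$ be $m$-polyhedral, and let the starting state $s_0$ be a $B$-bit state.
\begin{itemize}
\item[(a)] There is an agent that accesses $s_0$ only through tests, always takes the actions of $\pi$, and, for every $s_0$ and every $t\ge1$, makes
\[O\big(t\log|\cA|+d\log(dmB)\big)\]
tests in total before its $t$-th action.
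\item[(b)] Fix $t$ and a distribution of $s_0$, and let $H_t$ be the entropy of the first $t$ actions. The least expected number of tests that determines these actions is between $H_t$ and $O(H_t+d\log(dmtB))$.
\end{itemize}
\end{theorem}

\begin{proof}
Once $a_0,\dots,a_{i-1}$ are known, $s_i$ is a known affine function of $s_0$. So there is a tree $\cT_t$ of depth at most $mt$ on $s_0$ that performs all $m$ tests at each of the first $t$ steps. All paths with the same action sequence $\alpha$ use the same $mt$ tests. By (F1), at most $(mt+1)^d$ reachable leaves have the sequence $\alpha$.

Given a distribution $q$ on $\cA^t$, give these leaves weight $q(\alpha)/(mt+1)^d$, and give unreachable leaves weight $0$. By Corollary~\ref{cor:grid}, we can find $\alpha$ with
\[O\big(\log(1/q(\alpha))+d\log(dmtB)\big)\]
tests. Taking $q$ to be the true distribution gives the upper bound in (b). The lower bound is Shannon's.

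For (a), take $q$ uniform and use the horizons $t_j=2^j\lceil d\log(dmB)/\log|\cA|\rceil$ for $j\ge0$. Since $d\log t_j\le t_j+d\log d$, the tree for horizon $t_j$ has depth $O(t_j\log|\cA|)$. The agent runs the next of these trees whenever it has used all the actions it knows. The costs form a geometric series, which gives (a).
\end{proof}

The cost per step depends neither on the dimension nor on the complexity of the policy. The start-up cost is necessary, since Appendix~\ref{app:lower} gives a policy with two actions whose first action needs $\Omega(d\log m)$ tests. If the maps $F_a$ are invertible, every test on $s_0$ is also a test on the current state.

\section{Conclusion and Open Problems}
We showed that any linear decision tree can be rebalanced at a price that is additive in the dimension. Both features of the maze policies in \cite{mmr}, logarithmic depth and cheap later steps, thus have counterparts that use no property of mazes.

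Our results count tests only. The new tests may involve all features, the construction is not claimed to be efficient, and the new tree may have $N^{O(1)}(dhB)^{O(d)}$ leaves. We do not know whether the dependence on precision can be removed, giving depth $O(\log N+d\log(dh))$ on all real states. We also do not know whether the coefficient of $\log N$ can be brought close to $1$. Finally, our norms are built from the given tree. Does the same bound hold for an arbitrary triangulation with $N$ simplices? This would cover the search trees used in explicit model predictive control \cite{tjb}.

\appendix

\section{Analysis}\label{app:analysis}

\begin{proof}[Proof of Lemma~\ref{lem:simulate}]
At a ball question with center $z$ and radius $r$, take $M$ from (F2) for its norm and write $y=M(x-z)$. Define the \emph{direction} $\tilde y$ of $x$ at this node as follows. If $y=0$, then $\tilde y=0$. Otherwise round each coordinate of $y/\|y\|_\infty$ toward zero to a multiple of $1/(2d)$. For $y\ne0$ we have
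\begin{equation}\label{eq:round}
\|\tilde y\|_\infty=1,\qquad \big\|\tilde y-y/\|y\|_\infty\big\|_1\le1/2.
\end{equation}
Consider the tests $\pm2d\,y_i-b\,y_j\le0$, for $1\le i,j\le d$ and integers $|b|\le2d$. There are at most $10d^3$ of them. Their outcomes determine the signs of the coordinates, a coordinate of largest absolute value, and the rounded ratios. So they determine $\tilde y$. We use these tests only for counting.

A \emph{hypothesis} is a leaf of the strategy together with the sequence of directions that some $x\in\R^d$ has at the ball questions above that leaf. We do not require the answers on this path to be valid for $x$. By (F1), the number of hypotheses is at most $2^T(10d^3T+1)^d$, which is at most $4^T$ if $C_0$ is large enough.

Give each hypothesis weight $1$, put $s=3000$, and walk down the strategy. A test is answered by performing it. At a ball question, say that $\xi^1,\dots,\xi^s\in\{\pm1\}^d$ \emph{fool} a hypothesis if its leaf is below the current node, its direction $\tilde y$ at this node is nonzero, and $|\langle\xi^i,\tilde y\rangle|<1$ for all $i$. By (F3) and \eqref{eq:round}, independent uniform vectors fool a given hypothesis with probability at most $2^{-s}$. Fix vectors that fool at most a $2^{-s}$ fraction of the total weight, and multiply the weight of each fooled hypothesis by $2^s$. The total weight at most doubles. Then perform $2s$ tests, and answer ``yes'' exactly when
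\[|\langle\xi^i,y\rangle|\le dr\qquad\text{for all }i.\]
The weights and the vectors depend only on the current node of the strategy. So this defines a linear decision tree of depth at most $2sT$.

An answer ``no'' is always valid, since $|\langle\xi^i,y\rangle|\le d\|x-z\|$. Suppose that an answer ``yes'' is invalid. Then $\|x-z\|>2d^2r$, so $\|y\|_\infty>2dr$. By \eqref{eq:round},
\[|\langle\xi^i,\tilde y\rangle|\le\frac{dr}{\|y\|_\infty}+\frac12<1\qquad\text{for all }i.\]
Now fix $x$, and consider the hypothesis formed by the leaf at which its walk ends and by its own directions. We have shown that this hypothesis is fooled at every invalid answer. If there are $e$ invalid answers, its final weight is at least $2^{se}$. The final total weight is at most $4^T\cdot2^T$. Hence $e\le3T/s=T/1000$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:question}]
For a center $z$, let $\Near(z,k,r)$ be the set of cells $\tau$ with $\|y_\tau-z\|_{z,k}\le r$. By \eqref{eq:small} and Lemma~\ref{lem:norms}(b),
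\begin{equation}\label{eq:near}
\|x-y_\tau\|_{z,k}\le2\eps\qquad\text{whenever }x\in\tau\in\Near(z,k,1/4).
\end{equation}
Let $k$ be the largest level for which some set $Y=\Near(z,k,\rho_1)$ has weight at least $1/2$, and fix such a center $z$. Level $0$ qualifies by Lemma~\ref{lem:norms}(a). There are three cases.

\emph{Case 1: $k=L$.} Ask the ball question with norm $\|\cdot\|_{z,L}$, center $z$ and radius $2\rho_1=\rho/\kappa$. The answer ``yes'' is a report. By \eqref{eq:near}, all states in the cells of $Y$ are within distance $\rho_1+2\eps\le2\rho_1$ of $z$. So ``no'' refutes $Y$.

\emph{Case 2: $k<L$, and $\Near(z',k,\rho_2)$ has weight at least $1/4$ for some center $z'$.} Ask the ball question with norm $\|\cdot\|_{z',k}$, center $z'$ and radius $2\rho_2$. By \eqref{eq:near} and $2\eps\le\rho_2$, the answer ``no'' refutes $\Near(z',k,\rho_2)$.

Suppose that ``yes'' is valid for a state $x$ in a cell $\tau$. By Lemma~\ref{lem:norms}(a),
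\[\|x-z'\|_{z',k+1}\le2\|x-z'\|_{z',k}\le4\kappa\rho_2=\rho_1/2.\]
Apply Lemma~\ref{lem:norms}(b) at level $k+1$, first to $z',x$ and then, using \eqref{eq:small}, to $y_\tau,x$:
\[\|y_\tau-x\|_{z',k+1}\le2\|y_\tau-x\|_{x,k+1}\le4\|y_\tau-x\|_{y_\tau,k+1}\le4\eps\le\rho_1/2.\]
So $\tau\in\Near(z',k+1,\rho_1)$. This set has weight less than $1/2$, by the choice of $k$. Hence ``yes'' refutes more than half of the weight.

\emph{Case 3: $k<L$, and $\Near(z',k,\rho_2)$ has weight less than $1/4$ for every center $z'$.} For each $\tau\in Y$, the cells $\sigma\in Y\setminus\Near(y_\tau,k,\rho_2)$ have weight at least $1/4$. By Lemma~\ref{lem:norms}(b), applied to $z,y_\tau$, they satisfy
\[\|y_\sigma-y_\tau\|_{z,k}\ge\tfrac12\|y_\sigma-y_\tau\|_{y_\tau,k}>\rho_2/2=2d^2\cdot2\eps.\]
These ordered pairs have weight at least $1/8$. Apply Claim~\ref{clm:split} to the centers of $Y$, with the norm $\|\cdot\|_{z,k}$ and $r=2\eps$. By \eqref{eq:near}, each cell of $Y$ lies in the ball around its center. So each answer to the resulting test refutes weight at least $1/64$.
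\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a stage with budget $K$ and $X\ne\emptyset$. By \eqref{eq:count} and $K\ge d\log d$, we have $T=O(K)$. By Lemma~\ref{lem:simulate}, the stage makes $O(K)$ tests on every state.

\emph{A stage never errs.} If its last check succeeds, then $\|x-z^*\|_{z^*,L}\le1/4$ by (F2). So $\ell(x)=\ell(z^*)$ by Lemma~\ref{lem:norms}(c). This holds whether or not $x\in X$.

\emph{A stage succeeds on every $x\in X$.} Let $u$ be the number of rounds without a report. Each of them multiplies the total weight by at most $1-1/128\le2^{-1/128}$. The cell of $x$ is refuted only by invalid answers, of which there are at most $T/1000$. Since $n\le2^{T/1000}$,
\[2^{-T/1000}\le2^{T/1000}\cdot2^{-u/128},\]
so $u\le0.256\,T$. Thus there are at least $T/2$ reports, and more than half of them are valid.

If $z$ and $z'$ come from valid reports, then two applications of Lemma~\ref{lem:norms}(b) give
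\[\|z'-x\|_{z,L}\le2\|z'-x\|_{x,L}\le4\|z'-x\|_{z',L}\le4\rho,\]
and so $\|z'-z\|_{z,L}\le5\rho$. Hence the algorithm finds some $z^*$. Whichever it chooses, the entries within distance $5\rho$ of $z^*$ are a majority, so one of them, say $z$, comes from a valid report. Since $5\rho\le1/4$, Lemma~\ref{lem:norms}(b) gives
\[\|x-z^*\|_{z^*,L}\le2\|x-z\|_{z,L}+5\rho\le7\rho=\frac1{4d}.\]
By (F2), the last check succeeds.

\emph{The total cost.} The costs of the stages form a geometric series. If some power of two lies in $[c(x),h]$, the tree stops by the first such stage, after $O(c(x))$ tests. Otherwise $h<2c(x)$, and all the stages together with $\cT$ make $O(h)=O(c(x))$ tests.
\end{proof}

To pass to $B$-bit states, we move the hyperplanes away from them by a standard rounding argument.

\begin{claim}\label{clm:round}
A test that is not constant on the $B$-bit states agrees on them with a test whose hyperplane is at distance at least $2^{-O(d(B+\log d))}$ from all of them.
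\end{claim}

\begin{proof}
Consider the pairs $(a,b)$ with $\langle a,x\rangle+b\le-1$ at the $B$-bit states that answer ``yes'' and $\langle a,x\rangle+b\ge1$ at the others. This polyhedron is nonempty, as we can shift and scale the given test. It has a vertex, since the states affinely span $\R^d$. By Cramer's rule, a vertex satisfies $|a_i|\le(d+1)!\,2^{dB}$. We have $a\ne0$ because both answers occur, and all distances are at least $1/|a|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grid}]
Bypass the nodes whose tests are constant on the $B$-bit states, and replace the other tests using Claim~\ref{clm:round}. Each $B$-bit state still reaches the same leaf. After scaling by $2^{-B}$, these states lie in $[0,1]^d$ and have margin at least $2^{-O(d(B+\log d))}$. Apply Theorem~\ref{thm:main} with $f_\ell\le h+2d$.
\end{proof}

\section{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
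In the stated range $\log(dhB)=O(\log h)$. So it is enough to give one tree that forces depth $\log N$ and another that forces depth $\Omega(d\log h)$.

For the first, split the $B$-bit states into $N$ nonempty boxes by halving, in depth $\lceil\log N\rceil\le h$, and give the boxes distinct labels.

For the second, let $r=\lfloor d/2\rfloor$ and $q=\lfloor h/r\rfloor$. If $C$ is large enough, then $q\ge\max\{3,\sqrt h\}$. Let $Q$ be the convex polygon with the $q$ vertices
\[(2^{B-2}+i,\ 2^{B-2}+i^2),\qquad 0\le i<q.\]
All their coordinates lie in $[2^{B-2},2^{B-1})$, since $q\le2^{B/2-1}$. Accept a state if each of the pairs $(x_1,x_2),\dots,(x_{2r-1},x_{2r})$ lies in $Q$. Checking the edges one at a time gives a tree of depth $rq\le h$ with at most $h+1\le N$ leaves.

Let $V$ be the set of $q^r$ states in which every pair is a vertex of $Q$, with $x_d=0$ if $d$ is odd. For distinct $x,y\in V$, the point $2y-x$ is a $B$-bit state. It is rejected, since a vertex of $Q$ is not the midpoint of two distinct points of $Q$.

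Suppose that a tree of depth $D\le\frac r2\log q\le dB$ computes this function on the $B$-bit states. Round and scale it as in the proof of Corollary~\ref{cor:grid}, so that all these states have margin at least $\gamma=2^{-O(d(B+\log d))}$. Apply Lemma~\ref{lem:cells} with $\delta=1/4$ to each leaf reached by $V$. Each such leaf has at most $D+2d$ facets, so it is cut into $(dB)^{O(d)}$ parts.

If distinct $x,y\in V$ reach the same leaf and lie in the same part, then every test $g$ on their path satisfies
\[|g(2y-x)-g(y)|=|g(x)-g(y)|\le\tfrac14(|g(y)|+\gamma)\le\tfrac12|g(y)|.\]
Then $2y-x$ reaches the same leaf and is accepted, a contradiction. So
\[q^r\le2^D(dB)^{O(d)}\le q^{r/2}(dB)^{O(d)},\]
which gives $q\le(dB)^{O(1)}$. For large $C$ this contradicts $q\ge\sqrt h\ge(dB)^{C/2}$. Hence every such tree has depth more than $\frac r2\log q=\Omega(d\log h)$.
\end{proof}

\end{document}
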